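\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\omega}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Convergence rates for band-limited kernel estimators:\\
a short proof, one frequency at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
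\maketitle

\begin{abstract}
Panov and Ryabchenko use band-limited kernels to estimate the atoms of a mixture of a discrete and an absolutely continuous distribution, and their main theorem gives almost parametric rates. We give a short proof of this theorem which needs no maximal inequality and no expansion of the complex logarithm. Its ingredients are a bias--variance bound at a single frequency and Rolle's theorem. The resulting bounds are explicit, and they improve the rates to $n^{-1/2}$ for the masses and $n^{-1}$ for the locations of the atoms. The location bound in the original statement cannot be uniform over arbitrarily light atoms. We show this by an example, and restore uniformity by changing the threshold. The same approach gives a parametric rate for the estimator of the quasi-L\'evy measure.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a mixture
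\begin{equation}\label{model}
\mu=\w\mu_d+(1-\w)\mu_{ac},
\end{equation}
where $\mu_d$ is discrete and $\mu_{ac}$ has a density $g$. Such mixtures supply many members of the class $\Q$ of rational-infinitely (or quasi-infinitely) divisible distributions, studied by Lindner, Pan and Sato \cite{LPS}. Indeed, Berger and Kutlu \cite{BK} proved that a law \eqref{model} with $\w>0$ lies in $\Q$ exactly when the modulus of its characteristic function has a positive infimum.

Atoms can be recovered from a sample in several ways. Saha and Ramdas \cite{SR} use repeated observations. Van Es, Gugushvili and Spreij \cite{EGS} estimate the mass of an atom at a known position by averaging the empirical characteristic function over a long range of frequencies. Panov and Ryabchenko \cite{PR}, continuing their work \cite{PR0} on inference in $\Q$, treat two problems.
\begin{enumerate}
\item \emph{Estimation of $\w$ and $\mu_d$.} A band-limited kernel isolates one atom. The modulus of the filtered empirical characteristic function then gives its mass, and the slope of the phase gives its location. The rates are the subject of \cite[Theorem~1]{PR}, the main theorem of that paper, on which its Theorems~2 and~4 are built.
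\item \emph{Estimation of the quasi-L\'evy measure} when $\mu\in\Q$, by a method of Belomestny and Reiss \cite{BR}. The rate is given in \cite[Theorem~3]{PR}.
\end{enumerate}
The proof of the main theorem in \cite{PR}, which is the only one we know, starts from a maximal inequality for the empirical characteristic process, obtained by optimising over a net. It continues with a uniform lower bound for the filtered characteristic function, expansions of complex logarithms and Plancherel estimates.

\subsection{Contribution}

We prove the main theorem of \cite{PR}, for the same estimators, without any of these steps. The whole argument is contained in Sections~\ref{aux}--\ref{pfcor}. The masses need only a pointwise bias--variance bound. For the locations we do not linearise the phase. We bound it by the number of zeros of a cosine sum, and we bound that number by the length of the set on which the sum is small. By Fubini's theorem, the expected length involves one frequency at a time. The count also controls the multiples of $2\pi$ in the phase, which the expansion in \cite{PR} leaves implicit.

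One qualification is necessary. The theorem in \cite{PR} makes four assertions, each written with a supremum over a class $\mS$. We prove three of them uniformly over $\mS$. The fourth concerns the locations. We prove it for every $\mu\in\mS$, and uniformly over all atoms whose mass is at least six times the claimed rate. Uniformity over \emph{all} atoms is false with the threshold of \cite{PR} (Proposition~\ref{counter}). With a larger threshold, all four assertions hold uniformly over $\mS$.

As a separate application of pointwise moment bounds, we reprove \cite[Theorem~3]{PR}, with $n^{-1/2}$ in place of $(\log n/n)^{1/4}$. Theorems~2 and~4 of \cite{PR} are not revisited.

The individual tools are classical. The estimators and the integration by parts in Lemma~\ref{point} come from \cite{PR}, and regression on an unwrapped phase is familiar in signal processing (Tretter \cite{Tr}). Pointwise variance bounds are standard in Fourier estimation \cite{BR,EGS}. The Lagrange remainder has long been used to count zeros of random functions; see Nualart and Wschebor \cite{NW} and Armentano et al.\ \cite{AADLM}. What we add is its use on the components of a sublevel set, which reduces the phase error to pointwise probabilities.

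\subsection{Structure}

Section~\ref{prelim} fixes the notation. Sections~\ref{mix} and~\ref{levy} describe the estimators and state the results for the two problems above. All proofs are in Section~\ref{proofs}.

\section{Preliminaries}\label{prelim}

\subsection{Notation and the class of mixtures}

We write $\F[\rho](u)=\int e^{iux}\rho(dx)$, $\phi=\F[\mu]$ and $\widehat\phi(u)=n^{-1}\sum_k e^{iuX_k}$. As in \cite{PR}, the class $\mS=\mS(\w_{\min},\w_{\max},C,\delta)$ consists of the laws \eqref{model} such that
\begin{itemize}
\item $\w\in[\w_{\min},\w_{\max}]\subset(0,1)$;
\item the atoms form a bounded set and are at least $2\delta$ apart;
\item $g$ is differentiable, with $|g|<C$ and $|g'|<C$.
\end{itemize}
We say that $Z_n=O_\P(r_n)$ \emph{uniformly} over a class if
\[
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_\mu\ \P_\mu\{|Z_n|>t\,r_n\}=0 .
\]
A maximum over the empty set is zero. We use Hoeffding's inequality \cite{Ho} in the following form: if $\bar Y$ is the average of $n$ independent variables with values in $[-1,1]$, then $\P\{\bar Y\le\E\bar Y-t\}\le e^{-nt^2/2}$ for $t>0$.

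\subsection{Rational-infinitely divisible distributions}

This subsection is needed only for Section~\ref{levy}. A law belongs to $\Q$ when $\phi=e^\psi$, where
\begin{equation}\label{LK}
\psi(u)=i\gamma u-\tfrac12\sigma^2u^2+\int_{\R\setminus\{0\}}\bigl(e^{iux}-1-iux\,\I\{|x|\le1\}\bigr)\nu(dx)
\end{equation}
and the quasi-L\'evy measure $\nu$ is signed, with $\int\min(1,x^2)|\nu|(dx)<\infty$; see \cite{LPS}. Put $\bar\nu(dx)=x^2\nu(dx)$ and
\[
\mM=\bigl\{\mu\in\Q:\ \E X_1^4\le C_1,\ |\bar\nu|(\R)\le C_2\bigr\}.
\]
For $\mu\in\mM$, differentiation of \eqref{LK} gives $\psi''=-\sigma^2-\F[\bar\nu]$.

\section{Inference for mixtures of type (\ref{model})}\label{mix}

\subsection{The ideas behind the proof}

After filtering, the empirical characteristic function is close to $ae^{iux}$, where $x$ is an atom and $a$ is its mass. Divide it by $e^{iux}$. The quotient starts on the positive real axis, and the error in the phase is the angle through which it has turned about the origin. The location estimator divides this angle by a large frequency $U$. Hence the angle need not be small, and it is enough to count the visits of the quotient to the imaginary axis.

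\subsection{Estimation approach}

Fix adjacent cells $I_j=[c_j-\delta,c_j+\delta)$, $j=1,\dots,J$. Throughout this section, $\mS$ is restricted to laws whose atoms lie in these cells, as the procedure of \cite{PR} requires. Each cell contains at most one atom. Let $\mJ$ be the set of indices of the cells that contain one. For $j\in\mJ$ let $x_j$ be the atom and $a_j=\mu(\{x_j\})$ its mass (denoted by $\mathtt p_j$ in \cite{PR}). For other $j$ put $a_j=0$ and $x_j=c_j$. Then $\w=\sum_ja_j$, and $p_j=a_j/\w$ are the probabilities of $\mu_d$.

Convolving $\widehat\phi$ with the sinc kernel whose Fourier transform is the indicator of $-I_j$ gives
\[
\widehat\phi_j(u)=\frac1n\sum_{k=1}^ne^{iuX_k}\,\I\{X_k\in I_j\},
\]
and we take this formula as the definition. Let $w$ be an even probability density supported on $\{\eps\le|u|\le1\}$, where $0<\eps<1$. For $U>0$ put
\[
w^U(u)=\frac{w(u/U)}{U},\qquad \widetilde w^U(u)=\frac{u\,w^U(u)}{\int v^2w^U(v)\,dv}.
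\]
Since $|u|\le u^2/(\eps U)$ on the support of $w^U$,
\begin{equation}\label{weights}
\int u\,\widetilde w^U(u)\,du=1,\qquad \int|\widetilde w^U(u)|\,du\le\frac1{\eps U}.
\end{equation}
Given a threshold $a_\circ>0$, the estimators of \cite{PR} are
\[
\widehat a_j=\int w^U(u)\,|\widehat\phi_j(u)|\,du,\qquad
\widehat\mJ=\{j:\widehat a_j\ge a_\circ\},\qquad
\widehat\w=\sum_{j\in\widehat\mJ}\widehat a_j,
\]
and, for $j\in\widehat\mJ$,
\[
\widehat p_j=\frac{\widehat a_j}{\widehat\w},\qquad
\widehat x_j=\int\widetilde w^U(u)\,\theta_j(u)\,du .
\]
We put $\widehat p_j=0$ for $j\notin\widehat\mJ$. Here $\theta_j$ is the continuous argument of $\widehat\phi_j$ with $\theta_j(0)=0$. It is an odd function.

\begin{remark}
The continuous branch is the one indicated in \cite[Section~6.2]{PR}. An argument confined to $(-\pi,\pi]$ would force $\widehat x_j\to0$ as $U\to\infty$, by \eqref{weights}. For $j\in\widehat\mJ$ the function $\widehat\phi_j$ is entire and $\widehat\phi_j(0)>0$, so any real zeros are isolated and the argument has one-sided limits there. We continue $\theta_j$ across such a zero by a jump of size at most $\pi$, keeping it odd. The cells are half-open so that no atom is counted twice.
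\end{remark}

\subsection{Convergence rates}

Put
\[
B=2C(1+\delta),\qquad R=\frac1{\sqrt n}+\frac{B}{\eps U},\qquad
A=\frac\pi\eps\bigl(1+8e\delta+16e\delta B\bigr).
\]

\begin{theorem}\label{main}
For all $n\ge1$, $U>0$, $a_\circ>0$ and $\mu\in\mS$,
\begin{gather}
\E|\widehat a_j-a_j|\le R,\qquad j=1,\dots,J,\label{b1}\\
\E|\widehat\w-\w|\le J(R+a_\circ),\qquad
\E\sum_{j=1}^J|\widehat p_j-p_j|\le\frac{2J(R+a_\circ)}{\w_{\min}},\label{b2}\\
\E\Bigl[|\widehat x_j-x_j|\,\I\{j\in\widehat\mJ\}\Bigr]\le\frac A{a_j}\Bigl(\frac1U+e^{-na_j^2/32}\Bigr),\qquad j\in\mJ.\label{b3}
\end{gather}
\end{theorem}

For a fixed $\mu$ and the choice $U=n$, $a_\circ=c/n$, the masses and $\w$ are therefore estimated at the rate $n^{-1/2}$, and the locations at the rate $n^{-1}$. The next statement gives the theorem of \cite{PR} in its original form.

\begin{corollary}\label{cor}
Let $U=U_n\to\infty$ and
\[
\mQ_n=\sqrt{\frac{\log(nU_n^2)}n}+\frac{\sqrt\delta\,C}{\sqrt{U_n}} .
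\]
\begin{enumerate}
\item[(i)] Uniformly over $\mS$, $\max_j|\widehat a_j-a_j|=O_\P(\mQ_n)$. If $a_\circ=O(\mQ_n)$, in particular if $a_\circ=c/U_n$ with any $c>0$, the same is true of $|\widehat\w-\w|$ and $\max_j|\widehat p_j-p_j|$.
\item[(ii)] For any threshold, $\max\{|\widehat x_j-x_j|:j\in\widehat\mJ,\ a_j\ge6\mQ_n\}=O_\P(\mQ_n)$ uniformly over $\mS$. Consequently, if $\mQ_n\to0$, then
\begin{equation}\label{loc}
\max_{j\in\mJ\cap\widehat\mJ}|\widehat x_j-x_j|=O_\P(\mQ_n)
\end{equation}
for every $\mu\in\mS$, and uniformly over any subclass in which the masses of the atoms are bounded away from zero.
\item[(iii)] If $a_\circ=7\mQ_n$, then \eqref{loc} and all the bounds in (i) hold uniformly over $\mS$.
\end{enumerate}
\end{corollary}

With the threshold $c/U_n$, some restriction on the masses in (ii) is unavoidable.

\begin{proposition}\label{counter}
Let $J\ge2$, $U_n=n$ and $a_\circ=c/n$ with $0<c\le1$. For any estimator $\widehat x_2$ whatsoever,
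\[
\liminf_{n\to\infty}\ \sup_{\mu\in\mS}\ \P_\mu\bigl\{2\in\mJ\cap\widehat\mJ,\ |\widehat x_2-x_2|\ge\delta/4\bigr\}\ge\frac1{2e}.
\]
\end{proposition}

\section{Inference for quasi-L\'evy measures}\label{levy}

\subsection{Estimation approach}

No cells are involved in this section. Let $K$ be a probability density such that $\F[K]$ is supported on $[-1,1]$ and $\kappa=\int|y|^{1/2}K(y)\,dy<\infty$. For $W>0$ put $K_W(y)=WK(Wy)$. The estimator of $\bar\nu$ and the norm used in \cite{BR,PR} are
\[
\widehat{\bar\nu}=-\F^{-1}\bigl[\widehat\psi''\,\F[K_W]\bigr],\qquad
\widehat\psi''=\frac{\widehat\phi''}{\widehat\phi}-\Bigl(\frac{\widehat\phi'}{\widehat\phi}\Bigr)^2,\qquad
\|G\|_{H^{-1}}^2=\frac1{2\pi}\int\frac{|\F[G](u)|^2}{1+u^2}\,du .
\]

\subsection{Convergence rates}

\begin{theorem}\label{second}
If $W=W_n=o(n^{3/2})$, then, uniformly over $\mS\cap\mM$, the estimator is well defined with probability tending to one, and
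\[
\|\widehat{\bar\nu}-\bar\nu\|_{H^{-1}}=O_\P\bigl(C_1^{1/2}n^{-1/2}+C_2W_n^{-1/2}\bigr).
\]
The implied constant depends only on $K$ and on the parameters of $\mS$ and $\mM$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem~3]{PR}, which assumes $W_n\lesssim n$ and has $(\log(nW_n^2)/n)^{1/4}$ in place of $n^{-1/2}$. For infinitely divisible laws it is known that a parametric rate is possible when $1/\phi$ is well behaved; see Belomestny and Reiss \cite[Proposition~6.5]{BR} and Neumann and Reiss \cite{NR}. Our proof is in the spirit of those works. Uniformity comes from Lemma~\ref{lower}, a quantitative form, on $\mS\cap\mM$, of the lower bound in \cite{BK}.
\end{remark}

\section{Proofs}\label{proofs}

\subsection{Two auxiliary results}\label{aux}

\begin{lemma}\label{point}
For $\mu\in\mS$, every $j$ and every $u\ne0$,
\[
\bigl|\E\widehat\phi_j(u)-a_je^{iux_j}\bigr|\le\frac B{|u|},\qquad
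\E\bigl|\widehat\phi_j(u)-\E\widehat\phi_j(u)\bigr|^2\le\frac1n .
\]
\end{lemma}

\begin{proof}
The first difference is $(1-\w)\int_{I_j}e^{iux}g(x)\,dx$. Integration by parts bounds it by $(2C+2\delta C)/|u|$. The second bound holds because $\widehat\phi_j(u)$ is an average of $n$ independent variables of modulus at most $1$.
\end{proof}

\begin{lemma}\label{zeros}
Let $H(u)=n^{-1}\sum_{k=1}^l\cos(uy_k)$, where $1\le l\le n$ and $|y_k|\le L$. For $T,U>0$ and $0<b\le1$, the number $N$ of distinct zeros of $H$ in $[0,U]$ satisfies
\[
N\le eL\Bigl(T+\frac1b\,\Leb\{u:\ T\le u\le U,\ H(u)<b\}\Bigr).
\]
\end{lemma}

\begin{proof}
We have $|H^{(r)}|\le H(0)L^r$ for all $r\ge0$, and $0<H(0)\le1$. Suppose that $H(s)>0$ and that $H$ has zeros $z_1<\dots<z_r$ in $(s,s+\ell]$, with $r\ge1$. By Rolle's theorem, in the form of the Lagrange interpolation remainder, $H(s)=H^{(r)}(\xi)\prod_i(s-z_i)/r!$ for some $\xi$. Hence
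\[
\frac{H(s)}{H(0)}\le\frac{(L\ell)^r}{r!}\le\Bigl(\frac{eL\ell}r\Bigr)^r .
\]
The left side is at most $1$, so it does not exceed its own $r$-th root. Therefore
\begin{equation}\label{rolle}
r\le eL\ell\,H(0)/H(s).
\end{equation}

All the zeros lie in the relatively open set $\{u\in[0,U]:u<T\text{ or }H(u)<b\}$. Apply \eqref{rolle} to each of its components, with $s$ the left endpoint and $\ell$ the length. The first component has $s=0$, so it contains at most $eL\ell$ zeros. Every other component lies in $[T,U]$ and has $H(s)\ge b$, so it contains at most $eL\ell/b$ zeros. Summing over the components proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{enumerate}
\item \emph{Masses.} Since $a_j=|a_je^{iux_j}|$ and $w^U$ is a probability density on $\{|u|\ge\eps U\}$, Lemma~\ref{point} gives
\[
\E|\widehat a_j-a_j|\le\int w^U(u)\,\E\bigl|\widehat\phi_j(u)-a_je^{iux_j}\bigr|\,du\le R .
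\]
This is \eqref{b1}.

\item \emph{Normalisation.} Let $D=\sum_j|\widehat\w\widehat p_j-a_j|$. The number $\widehat\w\widehat p_j=\widehat a_j\I\{j\in\widehat\mJ\}$ is within $a_\circ$ of $\widehat a_j$, so $\E D\le J(R+a_\circ)$. Clearly $|\widehat\w-\w|\le D$. The identity
\[
\w(\widehat p_j-p_j)=(\w-\widehat\w)\widehat p_j+(\widehat\w\widehat p_j-a_j)
\]
gives $\w\sum_j|\widehat p_j-p_j|\le2D$, and \eqref{b2} follows.

\item \emph{Locations.} Fix $j\in\mJ$, write $a=a_j$, and put
\[
h(u)=e^{-iux_j}\widehat\phi_j(u),\qquad
H(u)=\operatorname{Re}h(u)=\frac1n\sum_{k=1}^n\cos\bigl(u(X_k-x_j)\bigr)\I\{X_k\in I_j\}.
\]
On the event $\{j\in\widehat\mJ\}$ the cell $I_j$ contains an observation, so Lemma~\ref{zeros} applies to $H$ with $L=2\delta$. Let $N$ be the number of zeros of $H$ in $[0,U]$.

The function $\theta_j(u)-ux_j$ is an argument of $h(u)$; it is odd and vanishes at $0$. The zeros of $H$ cut $[0,U]$ into at most $N+1$ intervals. On each of them $h$ stays in an open half-plane, so its argument changes by at most $\pi$. At each zero the argument jumps by at most $\pi$. Thus $|\theta_j(u)-ux_j|\le\pi(2N+1)$ for $|u|\le U$, and by \eqref{weights},
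\begin{equation}\label{phase}
|\widehat x_j-x_j|=\Bigl|\int\widetilde w^U(u)\bigl(\theta_j(u)-ux_j\bigr)du\Bigr|\le\frac{\pi(2N+1)}{\eps U}.
\end{equation}

Take $T=4B/a$ and $b=a/2$. For each $u\ge T$, Lemma~\ref{point} gives $\E H(u)\ge3a/4$, so Hoeffding's inequality gives $\P\{H(u)<a/2\}\le e^{-na^2/32}$. By Lemma~\ref{zeros} and Fubini's theorem,
\[
\E\bigl[N\,\I\{j\in\widehat\mJ\}\bigr]\le2e\delta\Bigl(\frac{4B}a+\frac{2U}a\,e^{-na^2/32}\Bigr).
\]
Substituting this into \eqref{phase} and using $a\le1$, we obtain \eqref{b3}.\qed
\end{enumerate}

\begin{remark}
Chebyshev's inequality gives \eqref{b3} with $16/(na_j^2)$ in place of the exponential. This already yields \eqref{loc} whenever the masses are bounded below. Hoeffding's inequality is needed only to reach atoms as light as $6\mQ_n$.
\end{remark}

\subsection{Proof of Corollary \ref{cor}}\label{pfcor}

We have $R=o(\mQ_n)$, so (i) follows from \eqref{b1}, \eqref{b2} and Markov's inequality.

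For large $n$ we have $n\mQ_n^2\ge\log n\ge1$. If $a_j\ge6\mQ_n$, then $e^{-na_j^2/32}\le1/n\le\mQ_n^2$. Also $1/U_n\le\mQ_n^2/(\delta C^2)$. The right side of \eqref{b3} is therefore $O(\mQ_n)$, and summing over $j$ gives (ii).

Finally, $\P\{\max_j|\widehat a_j-a_j|>\mQ_n\}\le JR/\mQ_n\to0$. Outside this event, $\widehat a_j\ge7\mQ_n$ implies $a_j\ge6\mQ_n$. Hence (iii) follows from (i) and (ii).\qed

\subsection{Proof of Proposition \ref{counter}}

Take two smooth probability densities which, together with their derivatives, are less than $C$ in modulus, one vanishing on $I_2$ and the other positive there. Sufficiently wide bumps will do. Put $\w=\w_{\min}$. For large $n$, some convex combination $g$ of these densities satisfies $(1-\w)\int_{I_2}g=1/n$.

Consider the two laws with this continuous part, an atom of mass $\w-n^{-2}$ at $c_1$, and an atom of mass $n^{-2}$ at $x_2=c_2$ or at $x_2=c_2+\delta/2$, respectively. Both belong to $\mS$. Let $\mathcal E$ be the event that exactly one observation falls in $I_2$ and that it differs from both candidate points. Under either law,
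\[
\P(\mathcal E)=(1-n^{-1}-n^{-2})^{n-1}\to e^{-1},
\]
and the two distributions of the sample coincide on $\mathcal E$. On this event $|\widehat\phi_2|\equiv1/n$, so $\widehat a_2=1/n$ and $2\in\widehat\mJ$. Any value of $\widehat x_2$ is at distance at least $\delta/4$ from one of the two candidates. The two probabilities in question therefore sum to at least $\P(\mathcal E)$.\qed

\subsection{Proof of Theorem \ref{second}}

\begin{lemma}\label{lower}
There is $m\in(0,1)$, depending only on $\w_{\min},\delta,C,C_1,C_2$, such that every $\mu\in\mS\cap\mM$ has $\sigma=0$ and $\inf_{\R}|\phi|\ge m$.
\end{lemma}

\begin{proof}
Put $\rho=(2C_1/\w_{\min})^{1/4}$. By Markov's inequality, the atoms in $[-\rho,\rho]$ have total mass at least $\w_{\min}/2$. There are at most $1+\rho/\delta$ of them, so one of them, $x_*$, has mass at least $a_*=\w_{\min}/(2+2\rho/\delta)$.

Let $\eta=\min\{\delta,a_*/(2C)\}$, and let $f$ be the Fej\'er probability density with $\F[f](y)=(1-|y|/\eta)_+$. For every $u$,
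\[
\Bigl|\int\phi(u+t)e^{-i(u+t)x_*}f(t)\,dt\Bigr|
=\Bigl|\int e^{iu(x-x_*)}\F[f](x-x_*)\,\mu(dx)\Bigr|\ge a_*-C\eta\ge\frac{a_*}2 .
\]
Choose $\tau$ with $\int_{|t|>\tau}f\le a_*/4$. Then for every $u$ there is $t\in[-\tau,\tau]$ with $|\phi(u+t)|\ge a_*/4$.

Put $v=-\log|\phi|\ge0$. By \eqref{LK} and dominated convergence, $v(u)/u^2\to\sigma^2/2$ as $u\to\infty$. We have just seen that $v$ does not tend to infinity, so $\sigma=0$. Hence $|v''|\le C_2$, and with $t$ as above,
\[
v(u)\le v(u)+v(u+2t)\le2v(u+t)+C_2t^2\le2\log(4/a_*)+C_2\tau^2 .\qedhere
\]
\end{proof}

Put $M=C_1^{1/4}$ and $\zeta=\widehat\phi-\phi$. For every $u$ and $r=0,1,2$,
\begin{equation}\label{mom}
|\phi^{(r)}(u)|\le M^r,\qquad \E|\zeta^{(r)}(u)|^2\le M^{2r}/n .
\end{equation}

\begin{enumerate}
\item \emph{The denominator.} Let $\A$ be the event that $\sup_{|u|\le W}|\zeta(u)|\le m/2$ and $n^{-1}\sum_k|X_k|\le2M$. The second condition fails with probability at most $1/n$, by Chebyshev's inequality.

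For the first, note that $\zeta(u)$ is an average of independent centred variables with modulus at most $2$ and variance at most $1$. Expanding the fourth power gives
\[
\E|\zeta(u)|^4\le\frac{4n+3n(n-1)}{n^4}\le\frac4{n^2}.
\]
Since $|\zeta|$ is even and $\zeta(0)=0$, the Cauchy--Schwarz inequality and \eqref{mom} yield
\[
\E\sup_{|u|\le W}|\zeta(u)|^3\le3\int_0^W\E\bigl[|\zeta(u)|^2|\zeta'(u)|\bigr]du\le\frac{6MW}{n^{3/2}}\to0 .
\]
So $\P(\A)\to1$ uniformly. On $\A$ we have $|\widehat\phi|\ge m/2$ throughout $[-W,W]$, and the estimator is well defined.

\item \emph{The stochastic term.} On $\A$ and for $|u|\le W$, put
\[
D_r=\frac{\widehat\phi^{(r)}}{\widehat\phi}-\frac{\phi^{(r)}}\phi=\frac{\zeta^{(r)}-\zeta\,\phi^{(r)}/\phi}{\widehat\phi},
\qquad\text{so that}\qquad
\widehat\psi''-\psi''=D_2-D_1\Bigl(\frac{\widehat\phi'}{\widehat\phi}+\frac{\phi'}\phi\Bigr).
\]
The last bracket has modulus at most $5M/m$. By \eqref{mom}, $\E[|D_r|^2\I_\A]^{1/2}\le4M^r/(m^2\sqrt n)$ for $r=1,2$. Hence
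\[
\E\bigl[|\widehat\psi''(u)-\psi''(u)|^2\I_\A\bigr]\le\frac{24^2C_1}{m^6n},\qquad|u|\le W .
\]
We have $\F[\widehat{\bar\nu}-K_W*\bar\nu]=-(\widehat\psi''-\psi'')\F[K_W]$ and $|\F[K_W]|\le\I_{[-W,W]}$. Integrating against $du/(2\pi(1+u^2))$, which has total mass $1/2$, gives
\[
\E\bigl[\|\widehat{\bar\nu}-K_W*\bar\nu\|_{H^{-1}}^2\,\I_\A\bigr]\le\frac{24^2C_1}{2m^6n}.
\]

\item \emph{The bias.} We have
\[
\frac1{2\pi}\int\frac{|e^{iuy}-1|^2}{1+u^2}\,du=1-e^{-|y|}\le|y| .
\]
Since $|\F[\bar\nu]|\le C_2$ and $\F[K_W](u)-1=\int(e^{iuy}-1)K_W(y)\,dy$, Minkowski's inequality gives
\[
\|K_W*\bar\nu-\bar\nu\|_{H^{-1}}\le C_2\int|y|^{1/2}K_W(y)\,dy=\kappa\,C_2W^{-1/2}.
\]
\end{enumerate}
The theorem follows from these three steps and Markov's inequality.\qed

\end{document}
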